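# Stable Identifiability in Binary Super-resolution: Minimum Distance Bounds up to the Unit Circle

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary spike train that is passed through a first-order autoregressive filter with pole $\alpha$ and downsampled by a factor $D$ is known to be identifiable for almost every $\alpha$. Its tolerance to noise depends on the minimum distance $\Delta(\alpha,D)$ between noiseless measurements. We prove that $\Delta(\alpha,D)>7^{-D}$ for all $\alpha\in[1/2,1)$ outside a set of measure $2^{-\Theta(D/m_D)}$. Here $m_D=D^{1/2+o(1)}$ is the largest order of vanishing at $1$ of a nonzero polynomial of degree less than $D$ with coefficients $0,\pm1$. The base is independent of the pole, and the order of the exponent in the measure estimate is exact. The result covers poles that tend to $1$ with $D$, as happens when a fixed physical kernel is resolved on finer and finer grids. For almost every decay rate, $\Theta(D)$ bits per measurement are therefore necessary and sufficient to recover every spike train.

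**Index Terms**—Super-resolution, binary priors, minimum distance, Bernoulli convolutions, decoupling.

## I. Introduction

In calcium imaging, neural spikes are observed through an exponentially decaying response, and the frame rate is much lower than the rate at which spikes can occur. Suppose that the spikes have a common amplitude and lie on a grid with $D$ points per frame. If the response decays by a factor $e^{-\tau}$ per frame, it acts on this grid as a first-order autoregressive (AR(1)) filter with pole
$$\alpha=e^{-\tau/D}. \tag{1}$$

Sarangi, Hattori, Komiyama and Pal [1, Theorem 1] showed that one noiseless sample per frame determines all the spikes, for almost every $\alpha$ and every $D$. Their guarantees under noise are expressed through a minimum distance $\Delta(\alpha,D)$. They found that $\Delta(\alpha,D)=\alpha^{D-1}$ for $\alpha\le1/2$ and left the range $\alpha>1/2$ open.

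This paper makes their identifiability theorem quantitative throughout that range. By (1), refining the grid drives $\alpha$ to $1$, so the estimate has to be uniform up to the unit circle.

### A. Related Works

The quantity $\Delta(\alpha,D)$ is the smallest gap of a finite Bernoulli convolution. It has order $2^{-D}$ for certain algebraic poles studied by Garsia [2]. For typical poles, the closest result is due to Benjamini and Solomyak. The proof of [3, Theorem 2.4] gives $\Delta(\alpha,D)\ge3^{-D}D^{-2}$ for almost every $\alpha\in[1/2,0.668]$ and all large $D$.

That proof needs transversality, meaning that power series with coefficients $0,\pm1$ have no double zeros. Transversality fails just beyond $0.668$ and on all of $[2^{-1/2},1)$ [4]. Higher-order transversality, as used by Hochman [5], still gives an exponential bound for almost every fixed pole, but its base deteriorates as $\alpha\to1$. The resultant method of Sprindžuk [6] handles multiple roots, but at bounded height it loses a factor $D^{O(D)}$.

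### B. Contributions

Theorem 1 bounds the minimum distance below with an absolute base on all of $[1/2,1)$. It also determines the measure of the exceptional set up to a constant factor in the exponent. Corollary 1 treats almost every fixed pole and almost every decay rate in (1). Theorem 2 gives explicit noise levels at which every binary input is recovered.

The proof studies clusters of roots near $\alpha$ and uses a different tool for each cluster size.

- Large clusters are handled by resultants, following [6], and by Dobrowolski's theorem [9].
- Medium clusters are handled by counting sums of polynomials. The count adapts the method of diminishing ranges from Waring's problem [10] and uses Prony's annihilating polynomial.
- Small clusters determine the base. They are handled by the decoupling theorem of Bourgain, Demeter and Guth [11], iterated in the manner of Pramanik and Seeger [13]. Bounding additive energy by decoupling goes back to [14], and limiting the size of a spectrum through its $L^p$ norms goes back to [15].

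Throughout, $\log$ has base $2$, and $|E|$ is the Lebesgue measure of a set $E$. A dyadic interval of *generation* $n$ is half-open and has length $2^{-n}$.

## II. Fundamental Noise Tolerance of Binary Super-resolution

Let $x_{\rm hi}[n]\in\{0,A\}$ drive the filter $y_{\rm hi}[n]=\alpha y_{\rm hi}[n-1]+x_{\rm hi}[n]$, started at rest. The noiseless measurements are $y_{\rm lo}[n]=y_{\rm hi}[Dn]$ for $0\le n<M$. As observed in [1], they are equivalent to $c[0]=x_{\rm hi}[0]$ and
$$c[n]=y_{\rm lo}[n]-\alpha^Dy_{\rm lo}[n-1]=\sum_{i=0}^{D-1}\alpha^ix_{\rm hi}[Dn-i],\qquad n\ge1 .$$
Call a polynomial *ternary* if its coefficients lie in $\{-1,0,1\}$. The smallest distance between the values of $c[n]$ produced by two different blocks is $A\Delta(\alpha,D)$, where
$$\Delta(\alpha,D)=\min\{|S(\alpha)|: S\ne0\text{ ternary},\ \deg S<D\}.$$
Theorem 1 of [1] states that $\Delta(\alpha,D)>0$ for almost every $\alpha$. In the other direction, the $2^D$ binary sums lie in $[0,D]$, so
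$$\Delta(\alpha,D)\le D/(2^D-1)\qquad\text{for every }\alpha\in(0,1). \tag{2}$$

### A. Stability Conditions for Binary Super-resolution

Let $m_D$ be the largest multiplicity of $1$ as a root of a nonzero ternary polynomial of degree less than $D$. For large $D$,
$$\big\lfloor\sqrt{D/\log D}\big\rfloor\le m_D=O(\sqrt D). \tag{3}$$
The upper bound is due to Borwein, Erdélyi and Kós [7]. The lower bound is the pigeonhole argument of Bloch and Pólya [8]. Indeed, the first $k$ Taylor coefficients at $1$ of the $2^D$ binary polynomials take at most $(D+1)^{k(k+1)/2}$ values.

Define the set of unstable poles
$$\mathcal B_D(b)=\{\alpha\in[1/2,1):\ \Delta(\alpha,D)\le b^{-D}\}.$$

**Theorem 1 (Stable identifiability).** *For every $b\ge6.65$ there are constants $a_1,a_2>0$ such that, for all sufficiently large $D$,*
$$2^{-a_2D/m_D}\le|\mathcal B_D(b)|\le2^{-a_1D/m_D}.$$
*In particular, $|\mathcal B_D(b)|\le 2^{-a\sqrt D}$ for some $a>0$ and all large $D$.*

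*Proof.* See Section III. ∎

**Corollary 1.**

1. *For almost every $\alpha\in[1/2,1)$, we have $\Delta(\alpha,D)>7^{-D}$ for all large $D$.*
2. *For almost every $\tau>0$, we have $\Delta(e^{-\tau/D},D)>7^{-D}$ for all large $D$.*

*Proof.* The first claim follows from the Borel–Cantelli lemma. For the second, fix $T>0$. For large $D$, the map $\tau\mapsto e^{-\tau/D}$ sends $(0,T]$ into $[1/2,1)$, and its derivative has modulus at least $1/(2D)$. The preimage of $\mathcal B_D(7)$ thus has measure at most $2D\,2^{-a\sqrt D}$, which is summable. ∎

Since $\Delta(\alpha,D)$ is nonincreasing in $D$, the first claim contains [1, Theorem 1] on $[1/2,1)$.

### B. Comparison with the Transversality Approach

A polynomial with $k$ roots clustered at a point can be smaller than $\delta$ on an interval of length about $\delta^{1/k}$. A union bound over the $3^D$ ternary polynomials therefore reaches only $\delta\approx3^{-kD}$. This gives base $3$ when $k=1$. Near $\alpha=1$, however, $k$ can be as large as $m_D$, and the resulting bound is not exponential in $D$.

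We instead bound the number of *locations* at which clusters occur. If there were many locations, the corresponding polynomials would have many distinct sums. This is impossible because those sums have small integer coefficients.

## III. Root Clusters and the Proof of Theorem 1

Fix $b\ge6.65$, let $D$ be large, and put $N=\lceil D\log b\rceil$. Let $E=E_D$ be the set of $\alpha\in[1/2,1)$ such that $|S(\alpha)|\le b^{-D}$ for some ternary $S$ with $\deg S<D$ and $S(0)\ne0$. For $\alpha\in E$, let $S_\alpha$ be the first such polynomial in a fixed ordering.

List the complex roots of $S_\alpha$, with multiplicity, as $z_1,z_2,\dots$ in order of increasing distance from $\alpha$. They all have modulus less than $2$. Let $n_k=n_k(\alpha)$ be the largest integer $n\in[0,N]$ with $|\alpha-z_k|\le2^{-n}$. Put $n_k=0$ if there is no such integer or no $k$th root. These functions of $\alpha$ are measurable, $n_1\ge n_2\ge\cdots$, and
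$$|\alpha-z_k|\le2^{-n_k}\ \text{ if }n_k>0,\qquad |\alpha-z_k|>2^{-n_k-1}\ \text{ if }n_k<N. \tag{4}$$
All estimates below are uniform in $\alpha$.

### A. Bounds for Clusters of Each Size

The first lemma shows that a small value must come from nearby roots.

**Lemma 1.** *For $\alpha\in E$, we have $\sum_{k\le D^{3/5}}n_k\ge D\log b-o(D)$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Large clusters).**

1. *If $k,n$ are positive integers with $n\ge5\log D$ and $k^2n>4D\log D$, then $|\{\alpha\in E:n_k\ge2n\}|\le2D\,2^{-n}$.*
2. *If $\alpha\in E$ and $k\ge2m_D$, then $n_k<D^{1/3}$.*

*Proof.* See Appendix B. ∎

Put $K=\lceil\log^2D\rceil$.

**Definition 1 (Regular set).** A measurable set $E'\subset E$ is *regular* if $|E'|\ge2^{-D^{2/3}}$ and $n_1,\dots,n_{2K}$ are constant on $E'$.

**Lemma 3 (Medium clusters).** *There is an absolute constant $C_1$ such that, on any regular set,*
$$n_r-n_{2r}\le C_1D\,\frac{\log r}{r^2}\qquad(4\le r\le K).$$

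*Proof.* See Appendix C. ∎

**Lemma 4 (Small clusters).** *Let $b_0=\sqrt{96/5}\;e^{5/12}=6.646\ldots$ For each fixed $K_0$, on any regular set,*
$$\sum_{k\le K_0}(n_k-n_{K_0+1})\le D\log b_0+o(D).$$

*Proof.* See Appendix D. ∎

### B. Proof of Theorem 1

*Upper bound.* We first show that $|E_D|\le2^{-\varepsilon D/m_D}$ for a suitable $\varepsilon\in(0,1)$ and all large $D$. Suppose not, and set
$$t_k=\left\lceil\frac{5D\log D}{k^2}+\frac{2\varepsilon D}{m_D}\right\rceil .$$
By Lemma 2(1) and (3), the points with $n_k\ge2t_k$ for some $k$ have total measure at most $2D^22^{-2\varepsilon D/m_D}\le|E|/2$. Discard them.

The vector $(n_1,\dots,n_{2K})$ takes $2^{O(\log^3D)}$ values, and $D/m_D=O(\sqrt{D\log D})$. Hence the remaining points contain a regular set. Fix a point of it. The bounds $n_k<2t_k$ and Lemma 2(2) give
$$Kn_K=o(D),\qquad\sum_{K<k<2m_D}n_k\le8\varepsilon D+o(D),\qquad\sum_{2m_D\le k\le D^{3/5}}n_k=o(D).$$

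For $4\le k\le K$, applying Lemma 3 with $r=k,2k,4k,\dots$ up to $K$ gives $n_k\le n_K+O(Dk^{-2}\log k)$. Thus, for fixed $K_0\ge4$ and an absolute constant $C_2$,
$$K_0n_{K_0+1}+\sum_{K_0<k\le K}n_k\le C_2D\,\frac{\log K_0}{K_0}+o(D).$$
Adding these estimates to Lemma 4 and comparing with Lemma 1, we obtain
$$\log b\le\log b_0+C_2\frac{\log K_0}{K_0}+8\varepsilon+o(1).$$
Since $b>b_0$, this is a contradiction when $K_0$ is large and $\varepsilon$ is small.

Now let $\alpha\in\mathcal B_D(b)$. Write a minimizing polynomial as $x^nS(x)$ with $S(0)\neq0$, and put $D'=D-\lceil n/2\rceil$. Then $D/2\le D'\le D$ and $\deg S<D'$. Since $b\ge4$,
$$|S(\alpha)|\le2^nb^{-D}\le b^{-D'},$$
so $\alpha\in E_{D'}$. As $m_{D'}\le m_D$, we get $|\mathcal B_D(b)|\le D\,2^{-\varepsilon D/(2m_D)}$. By (3), the factor $D$ can be absorbed into the exponent.

*Lower bound.* Take a nonzero ternary $S$ of degree less than $D$ with a root of multiplicity $m=m_D$ at $1$. Taylor's theorem gives $|S(\alpha)|\le D^{m+1}(1-\alpha)^m$ on $[0,1]$. Hence $\mathcal B_D(b)$ contains every $\alpha$ with $0<1-\alpha\le D^{-2}b^{-D/m}$. By (3), this interval has length at least $2^{-a_2D/m}$. ∎

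## IV. Error Analysis for Bounded and Gaussian Noise

Suppose that we observe $y_{\rm lo}[n]+w[n]$. The decoder of [1, Algorithm 2] forms the noisy version of $c[n]$ and returns the block whose noiseless value is nearest. Inserting our bound into the error analysis of [1] gives the following.

**Theorem 2.** *Let $\alpha\in[1/2,1)\setminus\mathcal B_D(7)$.*

1. *If $|w[n]|\le A\,7^{-D}/4$ for all $n$, the decoder recovers every binary input.*
2. *Let $0<\delta<1$. If the $w[n]$ are independent $\mathcal N(0,\sigma^2)$ variables and $A^2/\sigma^2\ge16\cdot49^D\ln(2M/\delta)$, each binary input is recovered with probability at least $1-\delta$.*

*Conversely, for any $\alpha\in(0,1)$ and $M\ge2$, no decoder recovers every input under all noise with $|w[n]|\le AD/(2^{D+1}-2)$.*

*Proof.* The error in $c[n]$ is $e[n]=w[n]-\alpha^Dw[n-1]$, where $w[-1]=0$. Decoding is correct if $|e[n]|<A\Delta(\alpha,D)/2$ for all $n$. This proves the first claim.

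In the Gaussian case, $e[n]$ has variance at most $2\sigma^2$. A union bound shows that the failure probability is at most $2M\exp(-A^2\Delta^2/(16\sigma^2))\le\delta$.

For the converse, choose two inputs that differ only in the last block and attain the minimum distance. Their measurements differ only in the last sample. By (2), the midpoint is consistent with both. ∎

## V. Conclusion

Binary spike trains remain identifiable under noise of size $A\,7^{-D}/4$ for all poles in $[1/2,1)$ outside a set of measure $2^{-\Theta(D/m_D)}$. For almost every exponential kernel, the precision required per measurement is therefore linear in the super-resolution factor.

The optimal base is not determined here. It lies between $2$ and $6.65$, and on $[1/2,0.668]$ the base $3$ of [3] remains better than ours. The results are also asymptotic, and we have not estimated how large $D$ must be.

## Appendix A: Proof of Lemma 1

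Write $S=S_\alpha$ and $h=D^{-1/2}$. On the circle $|z|=\alpha$, the function $\ln(D/|S|)$ is nonnegative. Its mean is at most $\ln D$ by Jensen's formula, since $|S(0)|=1$. So the circle contains a point $z_*$ with
$$|z_*-\alpha|\le h,\qquad|S(z_*)|\ge2^{-O(\sqrt D\log D)}.$$
On $|z-z_*|\le4h$ we have $|S|\le De^{4\sqrt D}$. By Jensen's formula again, $S$ has $q=O(\sqrt D\log D)$ roots in $|z-z_*|\le2h$. Let $Q$ be $S$ divided by the corresponding monic linear factors.

The maximum principle on $|z-z_*|\le3h$ gives $|Q|\le R:=De^{4\sqrt D}h^{-q}$ there. Also $|Q(z_*)|\ge|S(z_*)|$. The function $\ln(R/|Q|)$ is nonnegative and harmonic on $|z-z_*|<2h$, so Harnack's inequality yields $|Q(\alpha)|\ge2^{-O(\sqrt D\log^2D)}$. Consequently,
$$b^{-D}\ge|S(\alpha)|\ge2^{-o(D)}\prod_{k\le q}|\alpha-z_k| .$$
If $n_1=N$, the lemma is immediate. Otherwise it follows from (4), because $q\le D^{3/5}$. ∎

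## Appendix B: Proof of Lemma 2

We use two facts about $S=S_\alpha$. First, Jensen's formula on the unit circle bounds its Mahler measure:
$$\prod_i\max(1,|z_i|)\le D. \tag{5}$$
Second, if $n_k(\alpha)\ge n\ge5\log D$, then
$$|S(z)|\le2^{-kn/2}\qquad\text{for }|z-\alpha|\le2^{1-n}. \tag{6}$$
To see this, divide $S$ by $\prod_{i\le k}(z-z_i)$. On $|z-\alpha|=1/D$ the quotient has modulus at most $3D(2D)^k$. The maximum principle then bounds the left side of (6) by $3D(6D\,2^{-n})^k\le2^{-kn/2}$.

*Part 1.* Let $J$ be a dyadic interval of generation $n$ containing a point $\alpha_0$ with $n_k(\alpha_0)\ge2n$, and put $S_0=S_{\alpha_0}$. Let $\alpha\in J$ be any point with $n_k(\alpha)\ge2n$. We claim that one of the $k$ roots of $S_\alpha$ nearest to $\alpha$ is a root of $S_0$.

Suppose not. Let $P$ be the monic integer polynomial obtained from $\pm S_\alpha$ by removing all irreducible factors shared with $S_0$. It retains those $k$ roots, and (6) applies to $S_0$ at each of them. At any other root of $P$ we have $|S_0(z)|\le D\max(1,|z|)^D$. The resultant of $P$ and $S_0$ is a nonzero integer, so by (5),
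$$1\le\prod_{P(z)=0}|S_0(z)|\le2^{-k^2n/2}D^{2D}<1 .$$
This contradiction proves the claim.

Thus $\alpha$ lies within $2^{-2n}$ of a root of $S_0$. Such points have measure at most $2D\,2^{-2n}$. Summing over $J$ proves Part 1.

*Part 2.* Put $k=2m_D$ and $n=\lceil D^{1/3}\rceil$, and suppose $n_k\ge n$. At least $m_D$ of the roots $z_1,\dots,z_k$ differ from $1$. A root of unity other than $1$ of degree less than $D$ has order $O(D^2)$, so its distance from $[1/2,1]$ is $\Omega(D^{-2})$. Hence these $m_D$ roots are not roots of unity.

Dobrowolski's theorem [9] implies that a nonzero algebraic integer of degree at most $D$ that is not a root of unity has logarithmic Mahler measure $\Omega(\log^{-3}D)$. By (5), each of our roots therefore has multiplicity $O(\log^4D)$. So for some $\mu=O(\log^4D)$, there are $k'=\Omega(m_D/\log^8D)$ distinct roots of multiplicity exactly $\mu$ among them.

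At each of these roots, (6) and Cauchy's estimate give
$$|S^{(\mu)}(z)|\le\mu!\,2^{\mu n-kn/2}\le2^{-kn/3}.$$
At any point, $|S^{(\mu)}(z)|\le D^{\mu+1}\max(1,|z|)^D$. The distinct roots of $S$ of multiplicity exactly $\mu$ are the roots of a monic integer polynomial. The product of $S^{(\mu)}$ over them is thus a nonzero integer, and
$$1\le2^{-kk'n/3}D^{(\mu+2)D}.$$
This gives $kk'n=O(D\log^5D)$. But (3) gives $kk'n=\Omega(D^{4/3}/\log^9D)$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

We begin with a local description of $S_\alpha$, which is also used in Appendix D.

**Lemma 5.** *Suppose $2^g\ge D^2$ and $n_{k+1}+g\le n\le n_k-g$. Let $G_k(\alpha)$ be the leading coefficient of $S_\alpha$ times $\prod_{i>k}(\alpha-z_i)$. Then $G_k(\alpha)$ is real and nonzero. If $x$ is real and $u=2^n(\alpha-x)\in[-1,1]$, then*
$$S_\alpha(x+2^{-n}w)=2^{-kn}G_k(\alpha)\left[(w-u)^k+O(3^kD\,2^{-g})\right] \tag{7}$$
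*for complex $|w|\le1$. The same error bound holds for each coefficient in $w$.*

*Proof.* By (4), the first $k$ roots are strictly closer to $\alpha$ than the others. They form a set closed under conjugation, so $G_k(\alpha)$ is real and nonzero.

For $i\le k$, the factor $x+2^{-n}w-z_i$ equals $2^{-n}(w-u+e_i)$ with $|e_i|\le2^{-g}$. For $i>k$, it equals $(\alpha-z_i)(1+O(2^{-g}))$. Multiplying the factors gives (7). Cauchy's estimate gives the last claim. ∎

Now let $E'$ be regular and put $\Lambda=n_r-n_{2r}$. We may assume $\Lambda\ge D/r^2$. Set
$$\ell=\lfloor\Lambda/(16r^2)\rfloor,\qquad g=r\ell,\qquad\omega=\lfloor r/4\rfloor,\qquad\rho=2^{-2D^{2/3}}.$$
Since $r\le K$, we have $g=\Omega(D/\log^6D)$. In particular, $(r/\rho)^{O(r)}=2^{o(g)}$, uniformly in $r$.

*Step 1: choosing scales.* At least $\Lambda/2$ integers in $[n_{2r},n_r]$ are at distance at least $g$ from each of $n_r,\dots,n_{2r}$. At each of them, Lemma 5 applies with some $k\in[r,2r)$. Keep the most populated residue class modulo $\ell$ and call it $\mathcal N$. Then
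$$\Lambda/(2\ell)\le\#\mathcal N=O(r^2).$$

Define $H_n(\alpha)=\prod_i\max(2^{-n},|\alpha-z_i|)$. For $n\in\mathcal N$, this is the modulus of the prefactor in (7). Considering the first $r$ factors shows that
$$H_{n'}(\alpha)\le2^{-r(n'-n)}H_n(\alpha)\qquad(n<n'\le n_r). \tag{8}$$
Each $H_n(\alpha)$ lies in $[2^{-ND},3^D]$, which meets $O(D^2)$ dyadic ranges. By pigeonholing, there are numbers $H_n$ and a set $E''\subset E'$ with $|E''|\ge\rho$ such that $H_n\le H_n(\alpha)<2H_n$ for all $\alpha\in E''$ and $n\in\mathcal N$.

*Step 2: choosing points.* By repeatedly taking the denser half, choose nested dyadic intervals $J_0\supset\dots\supset J_N$ with $|E''\cap J_n|\ge\rho\,2^{-n}$. Fix $x\in J_N$. For $n\in\mathcal N$, the set
$$U_n=\{2^n(\alpha-x):\alpha\in E''\cap J_n\}\subset[-1,1]$$
has measure at least $\rho/2$ on one side of $0$.

Starting from $0$, cut that side into $2\omega$ consecutive intervals, each containing measure at least $\rho/r$ of $U_n$. In each even-numbered interval, choose a maximal $2^{-g/4}$-separated subset of $U_n$. This gives $\omega$ groups, each with at least $2^{g/4-o(g)}\ge2^{g/5}$ points. The groups are at distance at least $\rho/r$ from one another and from $0$.

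A *selection* consists of one point from each group, for each $n\in\mathcal N$. It has $\nu=\omega\,\#\mathcal N=O(r^3)$ points. Associate with it the sum of the corresponding polynomials $S_\alpha$.

*Step 3: different selections have different sums.* Suppose that two different selections have the same sum. Let $n$ be the smallest generation at which they differ, and cancel their common choices. The points remaining at generation $n$ are distinct numbers $u_1,\dots,u_q$, with $q\le r/2$ and at most two in each group.

Substitute $x+2^{-n}w$ into the difference of the two sums, divide by $H_n$, and consider the coefficient of $w^j$ for $j<q$. By (7) at generation $n'$ and by (8), a term chosen at a generation $n'>n$ contributes at most
$$2^{O(r)}\,2^{j(n'-n)}\,2^{-r(n'-n)}\le2^{O(r)-g/2}.$$
Applying (7) to the terms at generation $n$ now gives
$$\Big|\sum_{i=1}^qv_iu_i^{k-j}\Big|\le2^{-g/2+o(g)}\qquad(0\le j<q),$$
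where $1\le|v_i|<2$ and the $v_i$ do not depend on $j$.

Combine these inequalities using the coefficients of $\prod_{i=2}^q(u-u_i)$, whose absolute values sum to at most $2^q$. Only the term $i=1$ survives, so
$$|u_1|^{k-q+1}\prod_{i=2}^q|u_1-u_i|\le2^{-g/2+o(g)}.$$
At most one of $u_2,\dots,u_q$ is in the same group as $u_1$. The left side is therefore at least $(\rho/r)^{2r}2^{-g/4}=2^{-g/4-o(g)}$, a contradiction.

*Step 4: counting.* Every sum has integer coefficients in $[-\nu,\nu]$, so $2^{\nu g/5}\le(2\nu+1)^D$. On the other hand,
$$\nu g\ge\frac r8\cdot\frac{\Lambda}{2\ell}\cdot r\ell=\frac{r^2\Lambda}{16}.$$
Since $\nu=O(r^3)$, we conclude that $\Lambda=O(Dr^{-2}\log r)$. ∎

## Appendix D: Proof of Lemma 4

Put $p_j=j(j+1)$. We use the following form of the theorem of [11]; see [12, Theorem 1.2 and Lemma 3.6].

**Decoupling theorem.** *Let $j\ge1$ and $\gamma>0$. For each dyadic interval $I\subset[0,1]$ of generation $\ell$, let $f_I$ be a Schwartz function on $\mathbb R^j$ with Fourier support within distance $2^{-j\ell}$ of $\{(u,u^2,\dots,u^j):u\in I\}$. Then*
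$$\Big\|\sum_If_I\Big\|_{p_j}\le C_{j,\gamma}\,2^{\gamma\ell}\Big(\sum_I\|f_I\|_{p_j}^2\Big)^{1/2}.$$

We compare this with a lower bound that holds for every distribution of ternary vectors. Norms on the torus $(\mathbb R/2\pi\mathbb Z)^D$ are taken with respect to normalized measure.

**Lemma 6.** *Let $\lambda_1=3$, and let $\lambda_j=2^{p_j+1}/\binom{p_j}{p_j/2}$ for $j\ge2$. If $\mu$ is a probability distribution on $\{-1,0,1\}^D$ and $F(\theta)=\sum_{\mathbf s}\mu(\mathbf s)e^{i\mathbf s\cdot\theta}$, then $\|F\|_{p_j}^{p_j}\ge\lambda_j^{-D}$.*

*Proof.* For $j=1$, use Parseval's identity and the Cauchy–Schwarz inequality.

For $j\ge2$, put $p=p_j$ and $v(t)=\max(\cos t,0)^{p-1}$. The mean of $\max(\cos t,0)^p$ is $1/\lambda_j$. The Fourier coefficients of $v$ at $\pm1$ therefore equal $1/\lambda_j$, and the coefficient at $0$ is at least as large. Hölder's inequality gives
$$\lambda_j^{-D}\le\int F(\theta)\prod_{l}v(\theta_l)\,d\theta\le\|F\|_p\,\lambda_j^{-D(p-1)/p}.\qquad∎$$

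Let $E'$ be regular, and fix a small $\gamma>0$. Put
$$g=\lfloor\gamma D\rfloor,\qquad\ell=\lfloor g/(2K_0)\rfloor,\qquad n_*=n_{K_0+1}.$$
Constants in $O(\cdot)$ may now depend on $K_0$ and $b$, but not on $\gamma$.

*Step 1: fixing the prefactors.* For each $k\le K_0$ with $n_k-n_{k+1}\ge2g$, the possible values of $G_k(\alpha)$ fall into $O(D^22^g)$ classes of relative width $2^{-g}$. Hence there are a set $E''\subset E'$ with $|E''|\ge2^{-O(\gamma D)}$ and real numbers $G_k$ such that $G_k(\alpha)=G_k(1+O(2^{-g}))$ on $E''$ for all these $k$.

Let $\mathbf s(\alpha)\in\{-1,0,1\}^D$ be the coefficient vector of $S_\alpha$. For dyadic intervals $J$, define
$$F_J(\theta)=\int_{E''\cap J}e^{i\mathbf s(\alpha)\cdot\theta}\,d\alpha,\qquad B_j(n)=\max_{|J|=2^{-n}}\left(\frac{\|F_J\|_{p_j}}{|J|}\right)^{p_j},\qquad B_0(n)=1 .$$
The triangle inequality and the bound $|F_J|\le|J|$ give
$$B_j(n)\le B_j(n+1),\qquad B_j(n)\le B_{j-1}(n). \tag{9}$$

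*Step 2: one decoupling step.* Suppose $j\le k\le K_0$ and $n_{k+1}+g\le n\le n_k-g$. Let $J$ have generation $n$ and left endpoint $x$. Define a linear map $T:\mathbb R^D\to\mathbb R^j$ by
$$(T\mathbf s)_l=\frac{(-1)^l\,2^{kn}}{\binom klG_k}\times\Big(\text{coefficient of }w^{k-l}\text{ in }\sum_is_i(x+2^{-n}w)^i\Big).$$
By Lemma 5, for $\alpha\in E''\cap J$ and $u=2^n(\alpha-x)$,
$$T\mathbf s(\alpha)=(u,u^2,\dots,u^j)+O(D\,2^{-g}).$$
For large $D$, the error is less than $2^{-j\ell-1}$.

Choose a nonzero Schwartz function $\psi$ on $\mathbb R^j$ with Fourier support in the ball of radius $2^{-j\ell-1}$ about $0$. For fixed $\theta$, apply the decoupling theorem to the functions
$$y\mapsto\psi(y)F_{J'}(\theta+2\pi T^{\top}y),$$
where $J'\subset J$ ranges over generation $n+\ell$. Take $L^{p_j}$ norms in $\theta$ and use Minkowski's inequality. By translation invariance, the factor $\|\psi\|_{p_j}$ cancels, leaving
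$$\|F_J\|_{p_j}\le C_{j,\gamma}2^{\gamma\ell}\Big(\sum_{J'}\|F_{J'}\|_{p_j}^2\Big)^{1/2}.$$
There are $2^\ell$ intervals $J'$, so
$$B_j(n)\le\big(C_{j,\gamma}2^{\gamma\ell}\big)^{p_j}\,2^{-p_j\ell/2}\,B_j(n+\ell). \tag{10}$$

*Step 3: iteration.* Let $j\le K_0$ and $n_*\le n\le n_j$, and move from generation $n$ to generation $n_j$ as follows. If the current generation is at distance at least $g$ from all of $n_1,\dots,n_{K_0+1}$, then (10) applies and we advance by $\ell$. Otherwise we advance by one, using (9).

There are at most $N/\ell=O(1/\gamma)$ steps of the first kind and $O(\gamma D)$ of the second. For large $D$, this gives
$$B_j(n)\le2^{O(\gamma D)-p_j(n_j-n)/2}\,B_j(n_j)\le2^{O(\gamma D)-p_j(n_j-n)/2}\,B_{j-1}(n_j).$$
Apply this successively with $j,j-1,\dots,1$. Since $(p_k-p_{k-1})/2=k$, we get
$$B_j(n_*)\le2^{O(\gamma D)-\sigma_j},\qquad\text{where }\sigma_j=\sum_{k\le j}k(n_k-n_*).$$

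Some interval of generation $n_*$ meets $E''$ with density at least $2^{-O(\gamma D)}$. Lemma 6 therefore gives $B_j(n_*)\ge2^{-O(\gamma D)}\lambda_j^{-D}$. As $\gamma$ is arbitrary,
$$\sigma_j\le D\log\lambda_j+o(D)\qquad(1\le j\le K_0).$$

*Step 4: the constant.* Put $\lambda_0=1$. Summation by parts gives
$$\sum_{k\le K_0}(n_k-n_*)=\sum_{j<K_0}\frac{\sigma_j}{j(j+1)}+\frac{\sigma_{K_0}}{K_0}\le D\sum_{j\le K_0}\frac1j\log\frac{\lambda_j}{\lambda_{j-1}}+o(D).$$
All terms of the last sum are positive. Since $\lambda_2=32/5$, the first two add up to $\log\sqrt{96/5}$.

For $m\ge2$, the ratio of $4^m/\binom{2m}m$ to its value at $m-1$ is $2m/(2m-1)\le\sqrt{m/(m-1)}$. Hence, for $j\ge3$,
$$\frac1j\ln\frac{\lambda_j}{\lambda_{j-1}}\le\frac1{2j}\ln\frac{j+1}{j-1}\le\frac1{j^2-1}.$$
Finally, $\sum_{j\ge3}(j^2-1)^{-1}=5/12$, so the whole sum is at most $\log b_0$. ∎

## References

[1] P. Sarangi, R. Hattori, T. Komiyama and P. Pal, "Super-resolution with binary priors: Theory and algorithms," arXiv:2301.01724, 2023.

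[2] A. M. Garsia, "Arithmetic properties of Bernoulli convolutions," *Trans. Amer. Math. Soc.*, vol. 102, pp. 409–432, 1962.

[3] I. Benjamini and B. Solomyak, "Spacings and pair correlations for finite Bernoulli convolutions," *Nonlinearity*, vol. 22, 2009; arXiv:0808.1568.

[4] P. Shmerkin and B. Solomyak, "Zeros of $\{-1,0,1\}$ power series and connectedness loci for self-affine sets," *Experiment. Math.*, vol. 15, pp. 499–511, 2006.

[5] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, pp. 773–822, 2014.

[6] V. G. Sprindžuk, *Mahler's Problem in Metric Number Theory*. Amer. Math. Soc., 1969.

[7] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, vol. 79, pp. 22–46, 1999.

[8] A. Bloch and G. Pólya, "On the roots of certain algebraic equations," *Proc. London Math. Soc.*, vol. 33, pp. 102–114, 1932.

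[9] E. Dobrowolski, "On a question of Lehmer and the number of irreducible factors of a polynomial," *Acta Arith.*, vol. 34, pp. 391–401, 1979.

[10] R. C. Vaughan, *The Hardy–Littlewood Method*, 2nd ed. Cambridge Univ. Press, 1997.

[11] J. Bourgain, C. Demeter and L. Guth, "Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three," *Ann. of Math.*, vol. 184, pp. 633–682, 2016.

[12] S. Guo, Z. K. Li, P.-L. Yung and P. Zorin-Kranich, "A short proof of $\ell^2$ decoupling for the moment curve," *Amer. J. Math.*, vol. 143, 2021; arXiv:1912.09798.

[13] M. Pramanik and A. Seeger, "$L^p$ regularity of averages over curves and bounds for associated maximal operators," *Amer. J. Math.*, vol. 129, pp. 61–103, 2007.

[14] J. Bourgain and C. Demeter, "The proof of the $l^2$ decoupling conjecture," *Ann. of Math.*, vol. 182, pp. 351–389, 2015.

[15] W. Rudin, "Trigonometric series with gaps," *J. Math. Mech.*, vol. 9, pp. 203–227, 1960.
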